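\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\I}{\mathbf{i}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\pos}{pos}

\title{Ordered perfect grids for the eigenvalues of (flipped) Toeplitz matrices with non-monotone generating functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T_n(f)$ be the Toeplitz matrix generated by a real even function $f$ and let $Y_n$ be the flip matrix. When $f$ is bounded, has connected range, and has finitely many local extrema and discontinuities, the eigenvalues of $Y_nT_n(f)$ are known to be of the form $(-1)^{j+1}f(\xi_{j,n})$ for an asymptotically uniform grid. The known construction does not put the grid points in increasing order, so it does not show that the signs alternate along the graph of $f$. We prove that for every continuous real even $f$ and every $n$ such a representation holds with $0\le\xi_{1,n}\le\dots\le\xi_{n,n}\le\pi$. This extends the interlacing of the even and odd spectra to non-monotone symbols. If $f$ is moreover absolutely continuous, with $f'\in L^p$ for some $p>1$ and $f'\ne0$ almost everywhere, then the grid can be chosen ordered and asymptotically uniform at the same time. For grids that need not be ordered, we allow the local extrema and discontinuities to form any null set. Examples show that continuity cannot be omitted from the first result, nor the condition $f'\neq0$ from the second.
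\end{abstract}

\section{Introduction}

Let $Y_n$ be the $n\times n$ matrix with ones on the antidiagonal and zeros elsewhere, and let $T_n(f)$ be the Toeplitz matrix generated by $f$. The spectral distribution of the flipped matrices $H_n(f)=Y_nT_n(f)$ was found in \cite{FFHMS,MP}. Barbarino, Ekstr\"om, Serra-Capizzano and Vassalos \cite[Section 3.1]{BESV} then passed from the distribution to exact sampling. Their main theorem concerns a bounded real even $f$ with connected range and with finitely many local extrema and discontinuities, and it states that
\begin{equation}\label{eq:intro}
\lambda_j(T_n(f))=f(\xi_{j,n}),\qquad \lambda_j(H_n(f))=(-1)^{j+1}f(\xi_{j,n}),\qquad j=1,\dots,n,
\end{equation}
on a grid which is asymptotically uniform (a.u.), that is, $\max_j|\xi_{j,n}-j\pi/n|\to0$. The most recent version that we know of is \cite[Theorem 3.3]{BEG2}, which rests on \cite{BEG1} and keeps these finiteness assumptions.

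In those proofs the points of odd index and the points of even index are chosen independently and then merged. The merged grid need not be increasing, and sorting it may destroy the sign pattern in \eqref{eq:intro}. The stronger requirement
\begin{equation}\label{eq:order}
0\le\xi_{1,n}\le\xi_{2,n}\le\dots\le\xi_{n,n}\le\pi
\end{equation}
says that symmetric and skew-symmetric eigenvectors alternate as one walks along the graph of $f$. It concerns the relative position of individual eigenvalues, which a limit distribution does not determine. Orderings of this kind are sought numerically in \cite[Section 4]{BESV}, with a view to matrix-less eigensolvers, and \eqref{eq:order} is part of \cite[Conjecture 1]{BESV} on non-symmetric matrices. For monotone $f$ the alternation is the interlacing theorem of Trench \cite{Tr93}, and for smooth symbols of this type with nondegenerate extrema there are precise asymptotic formulas \cite{BBGM,DIK}. We are not aware of an earlier proof of \eqref{eq:intro}--\eqref{eq:order} for general non-monotone symbols, even among trigonometric polynomials.

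We prove three theorems for real even $f$. Theorem \ref{th:A} gives \eqref{eq:intro}--\eqref{eq:order} for every continuous $f$ and every $n$. Theorem \ref{th:B}, our main result, shows that the ordered grid can also be taken a.u.\ if $f$ is absolutely continuous, $f'\in L^p$ for some $p>1$, and $f'\ne0$ almost everywhere (a.e.). This covers every non-constant cosine polynomial and every Lipschitz symbol whose critical points form a null set, with no bound on the number of extrema. Since Theorem \ref{th:B} asks for regularity that \cite{BEG2,BESV} do not need, we add Theorem \ref{th:C}, which reaches their conclusion, without \eqref{eq:order}, under strictly weaker hypotheses than theirs.

Section \ref{sec:prel} fixes the notation and collects the tools. The three theorems are proved in Section \ref{sec:main}. Section \ref{sec:ex} tests their hypotheses on examples, and Section \ref{sec:end} summarizes the results and lists what remains open.

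\section{Notation and Basic Notions}\label{sec:prel}

Subsection \ref{ssec:toe} introduces the matrices and Subsection \ref{ssec:grid} the grids. Subsection \ref{ssec:aux} contains the auxiliary results.

\subsection{Toeplitz and Flipped Toeplitz Matrices}\label{ssec:toe}

For $f\in L^1(-\pi,\pi)$ we put $\hat f_j=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)e^{-\I j\theta}\,\mathrm d\theta$ and $T_n(f)=[\hat f_{i-j}]_{i,j=0}^{n-1}$. An even $2\pi$-periodic function is identified with its restriction to $[0,\pi]$, and a vector $x\in\mathbb C^n$ with the polynomial $x(z)=\sum_{j<n}x_jz^j$. We write $\pos A$ for the number of positive eigenvalues of a Hermitian matrix $A$, and
\[
d_+(n)=\lceil n/2\rceil,\qquad d_-(n)=\lfloor n/2\rfloor,\qquad n\in\mathbb Z .
\]
Signs are identified with the numbers $\pm1$.

Let $f$ be real and even. Then $T_n(f)$ commutes with $Y_n$. For $\eta=\pm$, let $T_n^\eta(f)$ be its restriction to $\{x:Y_nx=\eta x\}$, a space of dimension $d_\eta(n)$, and let $\Lambda_n^\eta$ be the multiset of the eigenvalues of $T_n^\eta(f)$. We have the decomposition \cite{CB}
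\begin{equation}\label{eq:split}
T_n(f)=T_n^+(f)\oplus T_n^-(f),\qquad H_n(f)=T_n^+(f)\oplus\bigl(-T_n^-(f)\bigr).
\end{equation}
If $w\ge0$ is even and not a.e.\ zero, then $T_n(w)$ is positive definite, and so
\begin{equation}\label{eq:pos}
\pos(\eta H_n(w))=d_\eta(n).
\end{equation}
For the same reason the eigenvalues of $T_n(f)$ lie in $(\operatorname{ess\,inf}f,\operatorname{ess\,sup}f)$ unless $f$ is a.e.\ constant.

\subsection{Perfect Grids}\label{ssec:grid}

\begin{definition}
A list $\xi_1,\dots,\xi_n$ of points of $[0,\pi]$ is a \emph{perfect grid} for $f$ if, as multisets,
\[
\{f(\xi_j):j\text{ odd}\}=\Lambda_n^+,\qquad \{f(\xi_j):j\text{ even}\}=\Lambda_n^- .
\]
It is \emph{ordered} if $\xi_1\le\dots\le\xi_n$. We call $f(\xi)$ the \emph{value} of the point $\xi$.
\end{definition}

By \eqref{eq:split}, every perfect grid satisfies \eqref{eq:intro}. Two of its points can coincide only at a multiple eigenvalue of $T_n(f)$.

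\begin{remark}\label{rem:count}
For $m\ge1$ put $A_i=((i-1)\pi/m,i\pi/m)$, $i=1,\dots,m$. Suppose that a list $x_1\le\dots\le x_d$ in $[0,\pi]$ has at least $d(1/m-1/m^2)$ points in each $A_i$. If $x_j\in[l\pi/m,(l+1)\pi/m]$, counting the points on either side of $x_j$ gives $(l-1)/m\le j/d\le(l+2)/m$. Hence $\max_j|x_j-j\pi/d|\le2\pi/m$.
\end{remark}

\subsection{Auxiliary Results}\label{ssec:aux}

We prove five lemmas and then state the results quoted from the literature. The first two lemmas are algebraic. They multiply the symbol by a trigonometric polynomial that vanishes at its sign changes, a classical device; compare the multiplicity bounds in \cite{Tr94}.

\begin{lemma}\label{lem:comp}
Let $x_1,\dots,x_k\in\mathbb R$ and $q(\theta)=\prod_b(2\cos\theta-2\cos x_b)$. Let $P$ be the $(n+k)\times n$ matrix of the multiplication by $\prod_b(z-e^{\I x_b})$. Then $H_n(qh)=P^*H_{n+k}(h)P$ for every $h\in L^1$.
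\end{lemma}
\begin{proof}
With $z=e^{\I\theta}$ and $\bar y(z)=\sum_j\bar y_jz^j$, we have $y^*H_n(h)x=\frac1{2\pi}\int_{-\pi}^\pi h\,z^{1-n}\bar y(z)x(z)\,\mathrm d\theta$. Apply this in size $n+k$ to $Px$ and $Py$, and use $\prod_b(z-e^{\I x_b})(z-e^{-\I x_b})=z^kq(\theta)$.
\end{proof}

Fix $n$ and a continuous $f:[0,\pi]\to\mathbb R$. A connected component of $\{f>\alpha\}$ is called \emph{$\eta$-admissible} unless it contains $0$ and $\eta=-1$, or it contains $\pi$ and $\eta=(-1)^n$. For $\alpha\le\beta$, let $m_\eta(\alpha,\beta)\le\infty$ be the number of $\eta$-admissible components of $\{f>\alpha\}$ on which the maximum of $f$ exceeds $\beta$.

\begin{lemma}\label{lem:two}
If $f$ is continuous and not constant, $\min f<\alpha\le\beta$, and $\eta=\pm$, then
\[
\#\{\lambda\in\Lambda_n^\eta:\lambda\ge\beta\}-\#\{\lambda\in\Lambda_n^{-\eta}:\lambda>\alpha\}\le m_\eta(\alpha,\beta).
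\]
\end{lemma}
\begin{proof}
Let $U$ be the union of all the components of $\{f>\alpha\}$ on which the maximum exceeds $\beta$. We may assume that there are finitely many, and none of them is $[0,\pi]$. Say that $e_0\in\{0,1\}$ of them have the form $[0,x)$, $e_\pi\in\{0,1\}$ have the form $(x,\pi]$, and $m_0$ have the form $(x,x')$. Form $q$ as in Lemma \ref{lem:comp} from these $k=e_0+e_\pi+2m_0$ endpoints $x,x'$, with repetitions. Put $\kappa=2e_0-1$, so that $\kappa q\ge0$ on $U$ and $\kappa q\le0$ off $U$.

Let $h=f-\alpha$ on $U$ and $h=f-\beta$ off $U$. Then $\kappa qh$ is nonnegative and not a.e.\ zero. Lemma \ref{lem:comp} and \eqref{eq:pos} give $\pos(-\eta H_n(h))\ge d_{-\eta\kappa}(n-k)$ when $k<n$, and this inequality is trivial when $k\ge n$. On the other hand $f-\beta\le h\le f-\alpha$, so \eqref{eq:split} yields
\[
\pos(-\eta H_n(h))\le\#\{\lambda\in\Lambda_n^{-\eta}:\lambda>\alpha\}+\#\{\lambda\in\Lambda_n^{\eta}:\lambda<\beta\}.
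\]
Thus the difference in the statement is at most $d_\eta(n)-d_{-\eta\kappa}(n-k)$. For every integer $l$,
\[
d_\eta(l)-d_\eta(l-1)=\mathbf 1_{\eta=(-1)^{l+1}},\qquad d_\eta(l)-d_{-\eta}(l-1)=\mathbf 1_{\eta=1},\qquad d_\pm(l)-d_\pm(l-2)=1.
\]
Using these identities in this order, $e_\pi$, $e_0$ and $m_0$ times respectively, we find that the bound equals $e_\pi\mathbf 1_{\eta=(-1)^{n+1}}+e_0\mathbf 1_{\eta=1}+m_0=m_\eta(\alpha,\beta)$.
\end{proof}

The next lemma will distribute eigenvalues among the branches of $f$. Its proof uses the largest-deficit-first rule familiar from scheduling. Let $K=\{1,\dots,k\}$. A \emph{move} of type $+$ at $b\in K$ changes the coordinate $\sigma_b$ of a vector $\sigma\in\{0,1\}^k$ from $0$ to $1$, and a move of type $-$ changes it from $1$ to $0$. Given $\rho_1,\dots,\rho_k>0$, we write $\rho_J=\sum_{b\in J}\rho_b$.

\begin{lemma}\label{lem:deal}
Let $\tau_0<\dots<\tau_M$ be real. For $1\le l\le M$ let $\mu_l^\pm\ge0$ be integers such that $\mu_l=\mu_l^++\mu_l^-\le c$ and $\sum_l\mu_l\ge k$. For $0\le l\le M$ and $J\subseteq K$ let $s_l^J$ be integers with $s_l^\emptyset=0$, and write $s_l=s_l^K$. Assume that, for all $l$, $J$ and $i<j$,
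\begin{gather}
s_l-s_{l-1}=\mu_l^+-\mu_l^-,\qquad 0\le s_l-s_l^J\le k-|J|,\label{eq:deal1}\\
\sum_{i<l\le j}\mu_l\ge\rho_K(\tau_j-\tau_i)-c,\qquad \sum_{i<l\le j}|s_l^J-s_{l-1}^J|\le\rho_J(\tau_j-\tau_i)+c.\label{eq:deal2}
\end{gather}
Let $\sigma,\sigma'\in\{0,1\}^k$ have $s_0$ and $s_M$ ones, respectively. Then one can go from $\sigma$ to $\sigma'$ in $M$ stages, where stage $l$ consists of $\mu_l^+$ moves of type $+$ and $\mu_l^-$ moves of type $-$ in some order, so that at least $\rho_b(\tau_M-\tau_0)-C$ moves are made at each $b$. The constant $C$ depends only on $k$ and $c$.
\end{lemma}
\begin{proof}
We first disregard $\sigma'$. Let $D_b(l)$ be $\rho_b(\tau_l-\tau_0)$ minus the number of moves made at $b$ in the first $l$ stages, and let $D_B=\sum_{b\in B}D_b$. At stage $l$, rank the indices by non-increasing $D_b(l-1)$. Make $\min(\mu_l^+,\mu_l^-)$ pairs of opposite moves at the first index. Then make each remaining move at the first index where it is possible; there is one because $0\le s_l\le k$.

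Say that a nonempty set $B$ \emph{leads} at a stage if it is an initial segment of the ranking. We claim that
\begin{equation}\label{eq:lead}
D_B(j)\le D_B(i)+2c+k\qquad\text{if $B$ leads at the stages }i+1,\dots,j.
\end{equation}
Let $J=K\setminus B$, and let $y_l$ be the number of ones in the positions $J$ after stage $l$. For $i<l\le j$, exactly $|y_l-y_{l-1}|$ moves of stage $l$ are made in $J$. If $y_l>y_{l-1}$, all the coordinates in $B$ are $1$ after the stage, so $y_l=s_l-|B|\le s_l^J$. If $y_l<y_{l-1}$, they are all $0$, so $y_l=s_l\ge s_l^J$. In every case $y_l$ lies between $y_{l-1}$ and $s_l^J$, whence
\[
|y_l-y_{l-1}|\le|s_l^J-s_{l-1}^J|+|y_{l-1}-s_{l-1}^J|-|y_l-s_l^J| .
\]
Summing, and using $|y_i-s_i^J|\le k$ and \eqref{eq:deal2}, we see that at most $\rho_J(\tau_j-\tau_i)+c+k$ moves are made in $J$. The first inequality in \eqref{eq:deal2} now gives \eqref{eq:lead}.

Let $F_r\ge0$ be the maximum of $D_B(j)$ over all $j$ and all $B$ with $|B|=r$, and put $c'=2c+k+2kc$. Then $F_0=0$, and $F_k\le c'$ by \eqref{eq:lead}. For $0<r<k$ write $F_r=D_B(j)$, and take the least $i\le j$ such that $B$ leads at the stages $i+1,\dots,j$. If $i=0$, then $F_r\le c'$. Otherwise $B$ does not lead at stage $i$, so $D_a(i-1)\ge D_b(i-1)$ for some $a\notin B$ and $b\in B$, and
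\[
2D_B(i-1)\le D_{B\setminus\{b\}}(i-1)+D_{B\cup\{a\}}(i-1)\le F_{r-1}+F_{r+1}.
\]
Each deficit grows by at most $\rho_K(\tau_i-\tau_{i-1})\le2c$ at stage $i$. In both cases, therefore, $F_r\le\frac12(F_{r-1}+F_{r+1})+c'$. This says that $F_r-c'r(k-r)$ is convex in $r$, and so $F_1\le kc'$.

To end at $\sigma'$, we reassign the last $k$ moves and keep their types. Each is made at a coordinate that it brings into agreement with $\sigma'$ if there is one, and at any possible coordinate otherwise. Let $g_0$ and $g_1$ count the coordinates that disagree with $\sigma'$ and currently equal $0$ and $1$. While both are positive, each move lowers $g_0+g_1\le k$. Once $\min(g_0,g_1)=0$, this remains true. At the end $g_0=g_1$, because there are $s_M$ ones, so both vanish. The lemma follows with $C=kc'+k$.
\end{proof}

The last two lemmas are analytic. Let $\mathcal H^{1/2}$ be the space of the periodic $g\in L^2$ with $\sum_j|j||\hat g_j|^2<\infty$. An equivalent condition is $\iint|g(x)-g(y)|^2|e^{\I x}-e^{\I y}|^{-2}\,\mathrm dx\,\mathrm dy<\infty$.

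\begin{lemma}\label{lem:dd}
Let $f$ be real, periodic and absolutely continuous, with $f'\in L^p$ for some $p>1$. For a.e.\ $x$, the function $g_x(\theta)=(f(\theta)-f(x))/(e^{\I\theta}-e^{\I x})$ is continuous and belongs to $\mathcal H^{1/2}$.
\end{lemma}
\begin{proof}
Continuity holds whenever $f'(x)$ exists. Compare the Fourier coefficients in $(e^{\I\theta}-e^{\I x})g_x=f-f(x)$ and telescope. For $j\ge0$, this shows that the coefficients of $g_x$ of index $j$ and $-j-1$ both have modulus $|R_j|$, where $R_j=\sum_{l>j}\hat f_le^{\I lx}$.

We may assume $p<\infty$. By the theorem of M.~Riesz, $\sum_{l\ge1}l\hat f_le^{\I l\theta}$ is in $L^p$. Hence \eqref{eq:zyg} below shows that $U_l=\sum_{j=1}^lj^2\hat f_je^{\I jx}$ satisfies $\sum_l|U_l|^2l^{-3}<\infty$ for a.e.\ $x$. For such $x$ and $j\ge1$, summation by parts and the Cauchy--Schwarz inequality give
\[
|R_j|\le\frac{|U_j|}{j^2}+2\sum_{l>j}\frac{|U_l|}{l^3}\le\frac{|U_j|}{j^2}+2\Bigl(\frac1j\sum_{l>j}\frac{|U_l|^2}{l^4}\Bigr)^{1/2},
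\]
and therefore $\sum_jj|R_j|^2\le10\sum_l|U_l|^2l^{-3}<\infty$.
\end{proof}

\begin{lemma}\label{lem:col}
Let $w\in\mathcal H^{1/2}$ be continuous, positive and even. There is a function $u$, analytic in the unit disc, with real Taylor coefficients and with $u$ and $1/u$ bounded, that has the following property. If $w_N$ are complex functions such that $\|w_N-w\|_\infty+\sqrt N\|w_N-w\|_2\to0$, then $T_N(w_N)$ is invertible for large $N$, and the first column $u_N$ of its inverse satisfies $u_N(0)\to u(0)$ and
\[
\sup\bigl\{|u_N(\zeta)-u((1-1/N)z)|:\ |z|=1,\ |\zeta-z|\le\Gamma/N\bigr\}\to0\qquad\text{for every }\Gamma>0.
\]
\end{lemma}
\begin{proof}
Let $l_j$ be the Fourier coefficients of $\log w$, and let $u(z)=\exp(-\sum_{j\ge0}l_jz^j)=\sum_ja_jz^j$. Up to a constant factor this is the reciprocal of the Szeg\H o function of $w$. Hence $u$ and $1/u$ are bounded, and the Fourier coefficients of $wu$ of index $0,1,2,\dots$ are $1,0,0,\dots$. The logarithm is Lipschitz on the range of $w$, so $\log w\in\mathcal H^{1/2}$. Thus $u'/u$, and with it $u'$, is square integrable on the disc, which means that $\sum_jj|a_j|^2<\infty$.

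Let $S_N=\sum_{j<N}a_jz^j$, so that $\|u-S_N\|_2=o(N^{-1/2})$. The inverses of $T_N(w_N)$ exist and are uniformly bounded for large $N$, since $w\ge\min w>0$. The vector $T_N(w_N)(S_N-u_N)$ consists of the Fourier coefficients of index $0,\dots,N-1$ of $w_N(S_N-u)+(w_N-w)u$. Hence $\|S_N-u_N\|_2=o(N^{-1/2})$, and $S_N-u_N\to0$ uniformly on $|\zeta|\le1+\Gamma/N$. Finally, as in Fej\'er's Tauberian theorem, with $r=1-1/N$,
\[
|S_N(\zeta)-u(rz)|\le\frac{C_\Gamma}N\sum_{j<N}j|a_j|+\sum_{j\ge N}|a_j|r^j\le C_\Gamma\Bigl(\sum_{j<N}\frac{j^2}N|a_j|^2\Bigr)^{1/2}+\Bigl(N\sum_{j\ge N}|a_j|^2\Bigr)^{1/2}\to0.\qedhere
\]
\end{proof}

The following known results are used without proof.

\medskip\noindent\textbf{Zygmund's square function} (\cite{Zy}; see also \cite{Ig}). If $F\in L^p$, $1<p<\infty$, has Fourier partial sums $S_lF$ and Fej\'er means $\sigma_lF$, then
\begin{equation}\label{eq:zyg}
\Bigl(\sum_{l\ge1}|S_lF-\sigma_lF|^2/l\Bigr)^{1/2}\in L^p .
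\end{equation}

\noindent\textbf{The Gohberg--Semencul formula} \cite{GS}. Let $T=T^{\mathsf T}$ be an invertible complex Toeplitz matrix of size $N$. If the first column $x$ of $T^{-1}$ has $x(0)\ne0$, then
\begin{equation}\label{eq:gs}
\sum_{i,j=0}^{N-1}(T^{-1})_{ij}z^i\zeta^j=\frac{x(z)x(\zeta)-(z\zeta)^Nx(1/z)x(1/\zeta)}{x(0)(1-z\zeta)} .
\end{equation}

\noindent\textbf{Zeros of exponential sums} (\cite[Part III, Problem 206.2]{PS}, \cite{La}). Let $E(\tau)=\sum_{j=1}^r\gamma_je^{\I\nu_j\tau}$, with real $\nu_1<\dots<\nu_r$ and all $\gamma_j\ne0$. The number $Z$ of zeros of $E$ in the strip $x\le\operatorname{Re}\tau\le y$, counted with multiplicity, satisfies
\begin{equation}\label{eq:ps}
\Bigl|Z-\frac{(\nu_r-\nu_1)(y-x)}{2\pi}\Bigr|\le r .
\end{equation}

\noindent\textbf{Distribution of the two spectra} \cite[Theorem 3.1]{BEG2}. If $f\in L^1$ is real, even, and essentially bounded from below or from above, then each of $\Lambda_n^+$ and $\Lambda_n^-$ is asymptotically distributed as $f$. In particular, with $|\cdot|$ denoting Lebesgue measure, every open $O\subseteq\mathbb R$ satisfies
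\begin{equation}\label{eq:distr}
\liminf_{n\to\infty}\frac{\#\{\lambda\in\Lambda_n^\pm:\lambda\in O\}}{d_\pm(n)}\ge\frac{|\{\theta\in[0,\pi]:f(\theta)\in O\}|}{\pi}.
\end{equation}

\section{Perfect Grids for Flipped Toeplitz Matrices}\label{sec:main}

Subsection \ref{ssec:A} constructs an ordered perfect grid for each fixed $n$. Subsection \ref{ssec:B} spreads its points evenly while keeping the order. Subsection \ref{ssec:C} treats more general symbols when no order is required.

\subsection{Ordered Grids for Continuous Symbols}\label{ssec:A}

\begin{theorem}\label{th:A}
Let $f:[-\pi,\pi]\to\mathbb R$ be even and continuous. For every $n$ there is an ordered perfect grid for $f$. In particular, \eqref{eq:intro} and \eqref{eq:order} hold together.
\end{theorem}
\begin{proof}
We may assume that $f$ is not constant. List $\Lambda_n^+$ and $\Lambda_n^-$ together as $t_1\le\dots\le t_n$, where $t_j$ comes from $\Lambda_n^{\ve_j}$. All the $t_j$ lie in $(\min f,\max f)$. We place them one at a time, by a variant of the earliest-deadline-first rule of scheduling.

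A \emph{chain} is a non-decreasing list of points of $[0,\pi]$ whose length has the parity of $n$. Its $j$th point has sign $(-1)^{j+1}$. After step $l$ we shall have a chain made of $l$ \emph{final} points, one of sign $\ve_j$ and value $t_j$ for each $j\le l$, and of some \emph{provisional} points, all of one sign $\eta$. The signs in any chain add up to $\sum_{j=1}^n\ve_j$, so the number of provisional points is then
\begin{equation}\label{eq:prov}
\#\{j>l:\ve_j=\eta\}-\#\{j>l:\ve_j=-\eta\}.
\end{equation}
For $l=n$ none is left, and the chain is the required grid.

For even $n$ we start with the empty chain. For odd $n$ we start with one provisional point at a global maximum of $f$. We shall check that just before step $l$:
\begin{itemize}
\item[$(P_l)$] the provisional points lie in distinct components of $\{f>t_l\}$, and each maximizes $f$ on its component.
\end{itemize}
No final point lies in $\{f>t_l\}$. Step $l$ is performed as follows.

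\medskip\noindent\emph{Case 1: there are provisional points of sign $\ve_l$.} Take one of least value, move it to an endpoint of its component at which $f=t_l$, and declare it final. Such an endpoint exists because the component is not $[0,\pi]$. The list remains non-decreasing.

\medskip\noindent\emph{Case 2: there are none.} Put $\eta=-\ve_l$. By \eqref{eq:prov} and Lemma \ref{lem:two}, the number of provisional points is
\[
\#\{j>l:\ve_j=\eta\}-\#\{j>l:\ve_j=-\eta\}-1\le m_\eta(t_l,t_l)-1 .
\]
Hence some $\eta$-admissible component of $\{f>t_l\}$ contains no point of the chain. Among these components choose one, $V$, on which the maximum of $f$ is largest. This is possible because, by uniform continuity, only finitely many components reach a given level above $t_l$. Let $y$ maximize $f$ on $V$, and let $r$ be the number of points of the chain to the left of $V$. If $(-1)^r=\ve_l$, insert the pair $(x,y)$, where $x$ is the left endpoint of $V$. Otherwise insert $(y,x)$, where $x$ is the right endpoint. The old points keep their signs, $x$ has sign $\ve_l$, and $y$ has sign $\eta$.

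If $0\in V$, then $r=0$ and admissibility gives $\ve_l=-1$, so $x$ is the right endpoint. If $\pi\in V$, then $(-1)^r=(-1)^n=\ve_l$, again by admissibility, so $x$ is the left endpoint. Thus $x\notin V$ in all cases, and $f(x)=t_l$. Declare $x$ final and $y$ provisional.

\medskip
It remains to prove $(P_l)$. Clearly $(P_1)$ holds. After step $l-1$ the provisional points maximize $f$ on distinct components of $\{f>t_{l-1}\}$, so it is enough to show that their values exceed $\beta=t_l$. Call a provisional point \emph{low} if its value is at most $\beta$, and suppose that a low point $y$, of sign $\eta$, is present just before step $l$. The initial point is not low. Let $i<l$ be the last step at which a low point was created, and put $\alpha=t_i$.

The point $y$ is present after each of the steps $i,\dots,l-1$, so all provisional points have sign $\eta$ during this period. By the choice made at step $i$, every $\eta$-admissible component of $\{f>\alpha\}$ with maximum above $\beta$ already contained a provisional point, and that point is not low. Each step $j$ with $i<j<l$ and $\ve_j=\eta$ falls under Case 1 and uses up a low point other than $y$. All these low points were present after step $i$. Therefore the number of provisional points after step $i$ was at least
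\[
m_\eta(\alpha,\beta)+\#\{i<j<l:\ve_j=\eta\}+1 .
\]
Comparing with \eqref{eq:prov}, we obtain
\begin{align*}
m_\eta(\alpha,\beta)+1&\le\#\{j\ge l:\ve_j=\eta\}-\#\{j>i:\ve_j=-\eta\}\\
&\le\#\{\lambda\in\Lambda_n^\eta:\lambda\ge\beta\}-\#\{\lambda\in\Lambda_n^{-\eta}:\lambda>\alpha\},
\end{align*}
which contradicts Lemma \ref{lem:two}.
\end{proof}

\begin{remark}
If $[0,\pi]$ splits into $k$ intervals on which the continuous function $f$ is monotone, Theorem \ref{th:A} splits the spectrum of $T_n(f)$ into at most $k$ monotone lists, along each of which $\Lambda_n^+$ and $\Lambda_n^-$ alternate. For $k=1$ this is the interlacing of \cite{Tr93}, in non-strict form.
\end{remark}

\subsection{Ordered and Asymptotically Uniform Grids}\label{ssec:B}

The construction above favors the highest peaks of $f$, so there is no reason for its output to be a.u. We now correct it.

\begin{theorem}\label{th:B}
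Let $f:[-\pi,\pi]\to\mathbb R$ be even and absolutely continuous, with $f'\in L^p$ for some $p>1$ and $f'\ne0$ a.e. Then for every $n$ there is an ordered perfect grid $\xi_{1,n}\le\dots\le\xi_{n,n}$, and these grids can be chosen so that
\[
\max_{j=1,\dots,n}|\xi_{j,n}-j\pi/n|\to0\qquad\text{as }n\to\infty .
\]
\end{theorem}

The proof needs two more lemmas, in which $f$ is as in the theorem. Call $x\in(0,\pi)$ \emph{good} if $f'(x)$ exists and is not zero, and the functions $g_{x},g_{-x}$ of Lemma \ref{lem:dd} belong to $\mathcal H^{1/2}$. Call $t\in f([0,\pi])$ a \emph{regular level} if all its preimages in $[0,\pi]$ are good. Almost every point is good and $f$ maps null sets to null sets, so almost every $t\in f([0,\pi])$ is regular.

The preimages of a regular level $t$ form a compact set of isolated points, so there are finitely many, say $\theta_1<\dots<\theta_k$. We put
\[
K=\{1,\dots,k\},\qquad N=n+k,\qquad \omega_b=\frac1{f'(\theta_b)},\qquad\rho_b=\frac{|\omega_b|}\pi,\qquad\theta_b(\tau)=\theta_b+\frac{\omega_b\tau}n .
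\]
For a $k\times k$ matrix $G$ and $J\subseteq K$, we denote by $G^J$ the principal submatrix with indices in $J$.

\begin{lemma}\label{lem:G}
Let $t<f(0)$ be a regular level. Every increasing sequence of sizes $n$ has a subsequence for which there is an entire $k\times k$ matrix function $G$ with the following properties.
\begin{enumerate}
\item For every $R>0$, $G$ is the uniform limit on $|\tau|<R$ of holomorphic matrix functions $G_n$, defined for large $n$ and Hermitian for real $\tau$. The functions $\det G_n(\tau)$ and $\det T_n(f-t-\tau/n)$ have the same zeros in this disc, with the same multiplicities. At all the other real points of the disc,
\begin{equation}\label{eq:inertia}
\pos G_n(\tau)=d_+(N)-\pos H_n(f-t-\tau/n).
\end{equation}
\item For every nonempty $J\subseteq K$, $\det G^J$ is an exponential sum with at most $3^k$ terms and real frequencies, whose extreme frequencies are exactly $\pm\pi\rho_J$.
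\end{enumerate}
\end{lemma}
\begin{proof}
All the estimates are uniform in $|\tau|<R$. Let $q_\tau(\theta)=\prod_b(2\cos\theta-2\cos\theta_b(\tau))$ and $w=(f-t)/q_0$. The function $w$ is even, continuous and positive. By partial fractions it is a linear combination of the $g_{\pm\theta_b}$, so $w\in\mathcal H^{1/2}$.

\medskip\noindent\emph{Step 1: an exact factorization.} We construct even functions $w_\tau$, holomorphic in $\tau$ and real for real $\tau$, such that
\begin{equation}\label{eq:fact}
T_n(q_\tau w_\tau)=T_n(f-t-\tau/n),\qquad\|w_\tau-w\|_\infty+\sqrt n\,\|w_\tau-w\|_2\to0 .
\end{equation}
Write $q_\tau=q_0-(\tau/n)\ell+O(n^{-2})$, where $\ell$ is a cosine polynomial. Since $q_\tau(\theta_b(\tau))=0$, we have $\ell(\theta_b)=\omega_bq_0'(\theta_b)=1/w(\theta_b)$. Hence the residual is
\[
\psi_\tau:=f-t-\tau/n-q_\tau w=(\tau/n)\psi+O(n^{-2}),
\]
where $\psi=\ell w-1$ is continuous and vanishes at the points $\pm\theta_b$. Let $\delta(\theta)$ be the distance from $\theta$ to these points, and let $X=\{\delta\le2R\max_b|\omega_b|/n\}$. Off $X$ the ratio $|q_\tau|/\delta$ is bounded below. Put $v_1=\psi_\tau/q_\tau$ off $X$ and $v_1=0$ on $X$. Then $|v_1|\le C(|\psi|+1/n)/(n\delta)$ off $X$, so for every fixed $\delta_0>0$,
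\[
\|v_1\|_\infty+\sqrt n\,\|v_1\|_2\le C'\max_{\delta\le\delta_0}|\psi|+o(1),
\]
with $C'$ independent of $\delta_0$. The left side therefore tends to zero.

The Fourier coefficients $\gamma_j=\gamma_{-j}$ of the remainder $\psi_\tau\mathbf 1_X$ are $o(n^{-2})$, uniformly in $j$. View $q_\tau$ as a Laurent polynomial in $z=e^{\I\theta}$. Its $2k$ zeros are uniformly separated and have modulus $1+O(1/n)$. By partial fractions, the first $N$ Taylor coefficients of $1/q_\tau$ at $z=0$ are uniformly bounded. Let $V(z)$ be the Taylor polynomial of degree $N-1$ of $(\gamma_0/2+\sum_{j\ge1}\gamma_jz^j)/q_\tau$, and put $v_2=V(z)+V(1/z)$. The coefficients of $V$ are uniformly $o(1/n)$, so $\|v_2\|_\infty+\sqrt n\|v_2\|_2\to0$. The truncation changes $q_\tau V$ only in degrees at least $N-k=n$. Hence $q_\tau v_2$ has Fourier coefficients $\gamma_j$ for $|j|<n$, and $w_\tau=w+v_1+v_2$ satisfies \eqref{eq:fact}.

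\medskip\noindent\emph{Step 2: a Schur complement.} Let $\mathbf v_b=(e^{\I(j-(N-1)/2)\theta_b(\tau)})_{j=0}^{N-1}$, and for large $n$ define
\[
G_n(\tau)=\bigl[\mathbf v_a^{\mathsf T}\,T_N(w_\tau)^{-1}\,\mathbf v_b\bigr]_{a,b=1}^k .
\]
Let $Q(\tau)$ be the $N\times N$ matrix whose first $n$ columns are the polynomials $z^j\prod_b(z-e^{\I\theta_b(\tau)})$, $0\le j<n$, and whose last $k$ columns are the polynomials of degree less than $k$ dual to the functionals $\mathbf v_b^{\mathsf T}$. It is holomorphic and invertible, and the last $k$ rows of its inverse are the $\mathbf v_b^{\mathsf T}$. Put $A(\tau)=Q(\bar\tau)^*H_N(w_\tau)Q(\tau)$.

By Lemma \ref{lem:comp} and \eqref{eq:fact}, the leading $n\times n$ block of $A$ is $H_n(f-t-\tau/n)$ for real $\tau$, and hence for all $\tau$. The last $k$ columns of the inverse of $Q(\bar\tau)^*$ are the $Y_N\mathbf v_b$, so the trailing $k\times k$ block of $A^{-1}$ is $G_n$. Jacobi's identity for complementary minors gives
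\[
\det H_n(f-t-\tau/n)=\det A(\tau)\,\det G_n(\tau),
\]
and $\det A$ has no zeros. For real $\tau$ the matrices $A$ and $G_n$ are Hermitian, and $\pos A=d_+(N)$ by \eqref{eq:pos}. When the leading block is invertible, $G_n$ is the inverse of its Schur complement, and the additivity of inertia gives \eqref{eq:inertia}.

\medskip\noindent\emph{Step 3: the limit.} Let $u$ be as in Lemma \ref{lem:col}. Choose a subsequence, independent of $R$, along which
\[
e^{\I N\theta_b/2}\,u\bigl((1-1/N)e^{-\I\theta_b}\bigr)\to c_b\ne0,\qquad b\in K.
\]
By \eqref{eq:gs}, \eqref{eq:fact} and Lemma \ref{lem:col}, $G_n$ converges uniformly to the matrix with entries
\[
G_{ab}(\tau)=\frac{c_ac_b\,e^{\I(\omega_a+\omega_b)\tau/2}-\bar c_a\bar c_b\,e^{-\I(\omega_a+\omega_b)\tau/2}}{2\I\,u(0)\sin((\theta_a+\theta_b)/2)} .
\]
Each index occurs once as a row and once as a column in every term of $\det G^J$. So the frequencies of $\det G^J$ have the form $\sum_{b\in J}\epsilon_b\omega_b$ with $\epsilon_b\in\{-1,0,1\}$. To reach $\sum_{b\in J}|\omega_b|=\pi\rho_J$, a term may use only entries $G_{ab}$ for which $\omega_a$ and $\omega_b$ have the same sign, and it must take the summand of positive frequency from each of them. The coefficient of this frequency is therefore a nonzero multiple of the product of the two determinants $\det[1/\sin((\theta_a+\theta_b)/2)]$, taken over $\{b\in J:\omega_b>0\}$ and over $\{b\in J:\omega_b<0\}$. Up to diagonal scaling these are Cauchy determinants $\det[1/(x_a+x_b)]$ with distinct $x_b=\tan(\theta_b/2)>0$, so they are not zero. The frequency $-\pi\rho_J$ has the conjugate coefficient.
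\end{proof}

\begin{lemma}\label{lem:window}
Let $t$ be a regular level. There is a constant $C=C(t)$ such that the following holds for every sufficiently large $L$ and all $n\ge n_0(t,L)$. Any ordered perfect grid of size $n$ can be changed into another one by moving only the points with values in $(t-L/n,t+L/n)$, in such a way that, for each $b\in K$, at least $2L\rho_b-C$ of these points end up within distance $|\omega_b|L/n$ of $\theta_b$.
\end{lemma}
\begin{proof}
The functions $f$ and $-f$ have the same perfect grids, so we may assume $t<f(0)$. Then $\omega_b$ has sign $(-1)^b$. Put $c=3^k+2\rho_K$, and let $L$ satisfy $\rho_K(2L-2)-c\ge k$. Our constant $C$ will depend only on $k$ and the $\rho_b$. It therefore suffices to prove the claim for all large $n$ in any subsequence as in Lemma \ref{lem:G}.

By Hurwitz's theorem all the zeros of $\det G$ are real, because the eigenvalues of $T_n(f)$ are real and $R$ is arbitrary. Now fix $R=L+2$. Hurwitz's theorem and \eqref{eq:ps}, applied to intervals lengthened or shortened by $1$ at each end, show that for large $n$ and all $-L\le\tau\le\tau'\le L$,
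\begin{equation}\label{eq:zeros}
\begin{aligned}
&\det G_n^J\ \text{ has at most }\rho_J(\tau'-\tau)+c\text{ zeros in }[\tau,\tau'],\\
&\det G_n\ \text{ has at least }\rho_K(\tau'-\tau)-c\text{ zeros in }[\tau,\tau'],
\end{aligned}
\end{equation}
counted with multiplicity.

Fix $\tau_-\in(-L,-L+1)$ and $\tau_+\in(L-1,L)$ that are not zeros of any $\det G^J$. For large $n$ the zeros of all the $\det G_n^J$ stay a fixed positive distance away from $\tau_\pm$. Let $t_1<\dots<t_M$ be the distinct eigenvalues of $T_n(f)$ in $W=(t+\tau_-/n,t+\tau_+/n)$, and let $\mu_l^\pm$ be the multiplicity of $t_l$ in $\Lambda_n^\pm$. Choose $\tau_-=\tau_0<\dots<\tau_M=\tau_+$, avoiding the zeros of all the $\det G_n^J$, so that $\tau_{l-1}<n(t_l-t)<\tau_l$. Put $s_l^J=\pos G_n^J(\tau_l)$.

These data satisfy the hypotheses of Lemma \ref{lem:deal}. The two relations in \eqref{eq:deal1} follow from \eqref{eq:split} and \eqref{eq:inertia}, and from Cauchy interlacing. The function $\pos G_n^J$ changes only across a zero of $\det G_n^J$. The change is at most the nullity there, which is at most the order of the zero. Hence \eqref{eq:zeros} gives \eqref{eq:deal2}, as well as $\mu_l\le c$ and $\sum_l\mu_l\ge k$.

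Take an ordered perfect grid $\xi_1\le\dots\le\xi_n$. We claim that, for large $n$ and $\tau=\tau_\pm$, no $\xi_j$ equals a point $\theta_b(\tau)$, and
\begin{equation}\label{eq:sign}
\operatorname{sign}\bigl(f(\xi_j)-t-\tau/n\bigr)=(-1)^{\#\{b\,:\,\theta_b(\tau)<\xi_j\}} .
\end{equation}
Indeed, $|f(\theta)-t|$ is bounded below by a constant times the distance from $\theta$ to $\{\theta_1,\dots,\theta_k\}$. This settles the points at distance more than $\Gamma/n$, for a large fixed $\Gamma$. For the other points use $f(\theta_b+y/n)=t+(y/\omega_b+o(1))/n$, uniformly in $|y|\le\Gamma$, and the fact that $n(f(\xi_j)-t)$ stays away from $\tau_\pm$.

Let $I_b$ be the interval with endpoints $\theta_b(\tau_-)$ and $\theta_b(\tau_+)$. These intervals are disjoint for large $n$, and by \eqref{eq:sign} they contain exactly the grid points with values in $W$. The same expansion gives $f(\theta_b(\tau_-))<t_1$ and $f(\theta_b(\tau_+))>t_M$. Let $x_{b,l}$ be the first point with value $t_l$ when $I_b$ is traversed from $\theta_b(\tau_-)$. By continuity, $x_{b,1},\dots,x_{b,M}$ are met in this order.

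Let $\nu(\theta)=\#\{j:\xi_j<\theta\}$, and define $\sigma,\sigma'\in\{0,1\}^k$ by
\[
\sigma_b\equiv b+\nu(\theta_b(\tau_-)),\qquad\sigma_b'\equiv b+\nu(\theta_b(\tau_+))\pmod 2 .
\]
Merge the grid and the $k$ points $\theta_b(\tau_-)$ into one ordered list of $N$ points. By \eqref{eq:split} and \eqref{eq:sign}, $\pos H_n(f-t-\tau_-/n)$ is the number of grid points in odd positions of this list. By \eqref{eq:inertia}, $s_0$ is then the number of points $\theta_b(\tau_-)$ in odd positions, which is the number of ones in $\sigma$. In the same way $\sigma'$ has $s_M$ ones.

Now apply Lemma \ref{lem:deal}. Delete the grid points that lie in the intervals $I_b$. For each move made at $b$ in stage $l$ insert the point $x_{b,l}$, listing the points of $I_b$ from the end $\theta_b(\tau_-)$ in the order of the moves. Both the old and the new number of points in $I_b$ have the parity of $\sigma_b+\sigma_b'$, so every other point keeps the parity of its index.

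The point $\theta_b(\tau_-)$ is the left end of $I_b$ for even $b$ and the right end for odd $b$. In both cases the first point inserted in $I_b$ has odd index exactly when $\sigma_b=0$, that is, exactly when the first move at $b$ has type $+$. From there on, both the parities and the types alternate. Hence moves of type $+$ give odd indices and moves of type $-$ give even indices, and the new grid is perfect and ordered. Since $\tau_+-\tau_-\ge2L-2$, the count in Lemma \ref{lem:deal} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:B}]
Fix $m$, let $A_1,\dots,A_m$ be as in Remark \ref{rem:count}, and put $\ve=1/(2m^2)$. For a regular level $t$ let $\gamma_i(t)$ be the sum of the $\rho_b$ with $\theta_b\in A_i$, and let $\gamma_i(t)=0$ for all other $t$. Since $f$ is absolutely continuous and $f'\ne0$ a.e., the area formula gives
\[
\int_{\mathbb R}\gamma_i(t)\,\mathrm dt=\int_{A_i}\frac{|f'(\theta)|}{\pi|f'(\theta)|}\,\mathrm d\theta=\frac1m .
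\]
Let $E_{n,L}$ be the set of regular levels $t$ with the following property: any ordered perfect grid of size $n$ can be changed into another one by moving only the points with values in $(t-L/n,t+L/n)$, so that at least $(1-\ve)2L\gamma_i(t)$ of these points lie in $A_i$ for each $i$. This property depends on $t$ only through the set of eigenvalues in that interval and the integers $\lceil(1-\ve)2L\gamma_i(t)\rceil$, so $E_{n,L}$ is measurable. By Lemma \ref{lem:window}, each regular $t$ belongs to $E_{n,L}$ when $L$ is large and $n$ is large in terms of $t$ and $L$. By Fatou's lemma and dominated convergence, we can fix an integer $L$ such that
\[
\limsup_{n\to\infty}\sum_{i=1}^m\int_{\mathbb R\setminus E_{n,L}}\gamma_i(t)\,\mathrm dt<\ve .
\]

For $g\in L^1(\mathbb R)$ put $\Sigma_ng(x)=\frac{2L}n\sum_{j\in\mathbb Z}g(x+2Lj/n)$. The mean of $|\Sigma_ng|$ over $[0,2L/n]$ is at most $\|g\|_1$. Approximating $g$ by continuous functions of compact support, we see that the mean of $|\Sigma_ng-\int g|$ tends to zero. Consequently, for every large $n$ there is an $x$ such that
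\[
\sum_{i=1}^m\bigl|\Sigma_n(\gamma_i\mathbf 1_{E_{n,L}})(x)-1/m\bigr|<\ve .
\]
Start from the grid of Theorem \ref{th:A}, and change it in turn at each level $x+2Lj/n$ that belongs to $E_{n,L}$. The corresponding intervals of values are disjoint, so no change affects another. We obtain an ordered perfect grid with at least $(1-\ve)n(1/m-\ve)\ge n(1/m-1/m^2)$ points in each $A_i$. By Remark \ref{rem:count}, it satisfies $\max_j|\xi_j-j\pi/n|\le2\pi/m$. This holds for each $m$ and all large $n$, and we conclude by letting $m$ tend to infinity slowly enough with $n$.
\end{proof}

\subsection{More General Symbols}\label{ssec:C}

When no order is required, the finiteness assumptions of \cite{BEG2,BESV} can be replaced by an a.e.\ condition. Local extrema are understood in the weak sense, as in \cite{BEG2}.

\begin{theorem}\label{th:C}
Let $f:[-\pi,\pi]\to\mathbb R$ be even, integrable, and essentially bounded from below or from above. Assume that $(\operatorname{ess\,inf}f,\operatorname{ess\,sup}f)\subseteq f([0,\pi])$, and that for a.e.\ $\theta$ the image of every neighborhood of $\theta$ is a neighborhood of $f(\theta)$. Then $f$ has an a.u.\ sequence of perfect grids.

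The last assumption holds, in particular, if $f$ is continuous outside a closed null set and its local extremum points form a null set.
\end{theorem}
\begin{proof}
Fix $m$ and a sign $\eta$, put $d=d_\eta(n)$, and let $O_i$ be the interior of $f(A_i)$. Then $f(\theta)\in O_i$ for a.e.\ $\theta\in A_i$. By \eqref{eq:distr}, for large $n$ and every $S\subseteq\{1,\dots,m\}$, the set $\bigcup_{i\in S}O_i$ contains at least $|S|\,r$ elements of $\Lambda_n^\eta$, where $r=\lceil d(1/m-1/m^2)\rceil$. By Hall's marriage theorem we can assign to each $i$ exactly $r$ elements of $\Lambda_n^\eta$ lying in $O_i$, using no element twice. Choose preimages in $A_i$ for these, and arbitrary preimages for the other elements of $\Lambda_n^\eta$. Sort the $d$ points as $x_1^\eta\le\dots\le x_d^\eta$. Remark \ref{rem:count} gives $|x_j^\eta-j\pi/d|\le2\pi/m$. Hence $x_1^+,x_1^-,x_2^+,x_2^-,\dots$ is a perfect grid within $2\pi/m+O(1/n)$ of the uniform one, and we let $m$ tend slowly to infinity. The last assertion follows from the intermediate value theorem.
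\end{proof}

Note that the sufficient condition in Theorem \ref{th:C} is narrower than the short wording in the abstract. The local extrema may form any null set, but the discontinuities must lie in a \emph{closed} null set, unless the assumption on neighborhoods is checked in another way.

\section{Examples}\label{sec:ex}

Theorem \ref{th:B} applies to the symbols $\cos\theta+\cos2\theta$ and $16-2\cos\theta-2\cos2\theta+\cos3\theta$, which are studied numerically in \cite{BESV}. It also applies to $\theta^2\sin(1/|\theta|)$, which has infinitely many extrema. The following examples concern the limits of Theorems \ref{th:A} and \ref{th:B}.

\begin{exmp}
Continuity cannot be omitted from Theorem \ref{th:A}, even among the symbols admitted in \cite{BEG2,BESV}. Let $f(\theta)=\theta$ on $[\pi/4,3\pi/4]$ and $f(\theta)=\pi-\theta$ on the rest of $[0,\pi]$. This is a bijection of $[0,\pi]$, with
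\[
\hat f_0=\frac\pi2,\qquad\hat f_1=\frac{2-2\sqrt2}\pi+\frac{\sqrt2}2\in\Bigl(0,\frac\pi4\Bigr).
\]
Since $\Lambda_2^\pm=\{\hat f_0\pm\hat f_1\}$, the only perfect grid of size $2$ is $\xi_1=\pi/2+\hat f_1$, $\xi_2=\pi/2-\hat f_1$. It is not ordered.
\end{exmp}

\begin{exmp}
The condition $f'\ne0$ a.e.\ cannot be omitted from Theorem \ref{th:B}. As observed in \cite[Example 1]{BESV}, for the Lipschitz symbol $f(\theta)=1+\max(0,|\theta|-\pi/2)$ all the eigenvalues of $T_n(f)$ exceed $1$. Hence no perfect grid meets $[0,\pi/2]$.
\end{exmp}

\begin{exmp}
For non-symmetric real Toeplitz matrices, \cite[Conjecture 1]{BESV} proposes that $\lambda_j(H_n(f))=(-1)^{j+1}|f(\xi_{j,n})|$ on an ordered grid, under a condition which holds whenever $\operatorname{Re}f\ge\min|f|$. Unlike Theorem \ref{th:A}, this cannot be true for every $n$. Let $g=2-\cos\theta$ and $f=ge^{\I\phi}$, where $\phi$ is smooth, odd, supported in $\{\pi/2<|\theta|<\pi\}$, and satisfies $|\phi|\le\arccos(1/g)$. Then $f$ has real Fourier coefficients and $\operatorname{Re}f\ge1=\min|f|$. If $|\phi|=\arccos(1/g)$ on all but a small part of $(\pi/2,\pi)$, then
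\[
\operatorname{tr}H_2(f)=\frac2\pi\int_0^\pi(\operatorname{Re}f-1)\cos\theta\,\mathrm d\theta
\]
is close to $\frac2\pi(1-\frac\pi4)$, and so it is positive. An ordered grid would give $\operatorname{tr}H_2(f)=g(\xi_1)-g(\xi_2)\le0$.
\end{exmp}

\section{Conclusions}\label{sec:end}

For a real even symbol $f$ we have obtained the representation \eqref{eq:intro} of the spectra of $T_n(f)$ and $H_n(f)$ on a grid which is
\begin{itemize}
\item ordered, for every $n$, if $f$ is continuous;
\item ordered and a.u., if $f$ is absolutely continuous, $f'\in L^p$ for some $p>1$, and $f'\ne0$ a.e.;
\item a.u., if $f$ is integrable, bounded on one side, has connected range, is continuous outside a closed null set, and has a null set of local extrema.
\end{itemize}
These are existence results. We do not claim that the grids are unique or that they admit the asymptotic expansions used by matrix-less methods.

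Three questions remain open. We do not know whether Theorem \ref{th:B} holds for all continuous piecewise strictly monotone symbols. Our proof gives no rate for $\max_j|\xi_{j,n}-j\pi/n|$, and it is natural to ask whether $O(1/n)$ can be achieved for cosine polynomials. Finally, the last example concerns only $n=2$, so it leaves \cite[Conjecture 1]{BESV} undecided for smooth non-symmetric symbols and large $n$.

\end{document}
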